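# The RIP for Complex Gaussian Matrices and Their Real Equivalents: A Two-Sided Comparison on Arbitrary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare an $m\times n$ complex Gaussian matrix with a $2m\times 2n$ real Gaussian matrix with independent entries, all real components having unit variance. On every set $T$ of unit vectors, their expected largest restricted singular values differ by $O(\sqrt{1+w(T)})$, where $w(T)$ is the Gaussian width. The same holds for the smallest ones, and no convexity is assumed. We use this to bound the advantage of complex entries from both sides. Suppose that the sparsity $k\le n/4$ grows in proportion to $m$ and $n$, and that the normalized complex matrix has an expected isometry constant of order $k$ that stays below $1-\varepsilon$. Then, for large $k$, this expectation lies strictly between those of the normalized real matrix at orders $k$ and $2k$, and neither gap vanishes.

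**Keywords:** Restricted isometry property, complex Gaussian matrices, Gaussian comparison, lower bounds.

## 1 Introduction

Compressive sensing seeks to recover a vector $x$ with at most $k$ nonzero entries from $y=Ax$, where $A$ has $m$ rows and $n>m$ columns [1]. Many recovery guarantees rest on the restricted isometry property (RIP) [2], which asks that the isometry constant

$$\delta_k(A)=\max_{|S|=k}\|A_S^*A_S-I\|$$

be small. Here $A_S$ consists of the columns indexed by $S$.

Xu, Wang and Shim [3] bounded $\delta_k$ from above for complex Gaussian matrices, in terms of $\alpha=k/m$ and $\gamma=k/n$. From a comparison of upper bounds and from simulations, they concluded that complex entries are better than real ones. They also compared $A$ numerically with its real equivalent

$$A'=\begin{bmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{bmatrix},$$

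which has the same $\alpha$ and $\gamma$ at sparsity $2k$. This raises two questions. Does $A'$, in which every Gaussian variable appears twice, behave like a real matrix with independent entries? And how far below the real isometry constant can the true complex constant lie?

For real matrices, sharp asymptotics are known when $k$ is fixed or grows slowly [4, 5]. For proportional $k$, the results of [6, 7] are upper bounds, which cannot order two ensembles. Yang, Zhang and Xie [8] showed that the kernel of $A'$ is not uniformly distributed. They nevertheless observed that complex basis pursuit has the phase transition of real block-sparse recovery. That transition is analyzed in [9, 10], but it concerns a convex program for a single signal. An isometry constant is an extremum over a nonconvex set, where Gordon's bounds [11] need not be tight even for real matrices.

Here we compare the two ensembles directly. Following [3], $\mathrm{GRM}(m,n,\sigma^2)$ denotes the $m\times n$ matrices whose real and imaginary parts are i.i.d. $N(0,\sigma^2/2)$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. For a nonempty compact set $T$ of unit vectors, put

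$$s_+(Z,T)=\max_{x\in T}\|Zx\|,\qquad s_-(Z,T)=\min_{x\in T}\|Zx\|,\qquad w(T)=E\max_{x\in T}h\cdot x,$$

where $h$ is a standard real Gaussian vector and the dot is the real inner product.

**Theorem 1.** Let $B\in\mathrm{GRM}(m,n,2)$, and let $G$ be a $2m\times2n$ matrix with i.i.d. $N(0,1)$ entries. For all $m,n$ and every nonempty compact set $T$ of unit vectors in $\mathbb R^{2n}$,

$$|E\,s_\pm(B',T)-E\,s_\pm(G,T)|\le175\sqrt{1+w(T)}.\tag{1}$$

Moreover, let $U$ be a nonempty compact subset of the unit ball of $\mathbb R^{2m}$, and let $\psi$ be continuous on $T\times U$. Let $\Phi_+(Z)$ and $\Phi_-(Z)$ be the maximum and minimum over $x\in T$ of $\max_{u\in U}\{u\cdot Zx+\psi(x,u)\}$. Then

$$|E\,\Phi_\pm(B')-E\,\Phi_\pm(G)|\le15\big(\sqrt{2m}+w(T)\big)^{1/2}.\tag{2}$$

This answers the first question. For the second, let $\delta^{\mathbb C}(m,n,k)=E\,\delta_k(A)$ for $A\in\mathrm{GRM}(m,n,1/m)$. Let $\delta^{\mathbb R}(m,n,k)$ be the same expectation for i.i.d. $N(0,1/m)$ entries.

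**Theorem 2.** Let $0<\varepsilon<1$, $2\le k\le n/4$ and $\delta^{\mathbb C}(m,n,k)\le1-\varepsilon$. Put $L=\log(en/k)$ and $\theta=\sqrt{kL/m}$. There are $c,C>0$, depending only on $\varepsilon$, such that

$$\delta^{\mathbb C}(m,n,k)\ge\delta^{\mathbb R}(2m,2n,k)+(c/L-Ck^{-1/4})\,\theta,\tag{3}$$

$$\delta^{\mathbb C}(m,n,k)\le\delta^{\mathbb R}(2m,2n,2k)-(c-Ck^{-1/4})\,\theta.\tag{4}$$

All three expectations lie between $c\theta$ and $C\theta$.

For either field, let $\bar\delta(\alpha,\gamma)$ be the largest limit point of $\delta(m,n,k)$ as $k\to\infty$, $k/m\to\alpha$ and $k/n\to\gamma$. This is the best possible asymptotic bound in terms of the parameters of [3].

**Corollary 1.** If $\alpha>0$, $0<\gamma<1/4$ and $\bar\delta^{\mathbb C}(\alpha,\gamma)<1$, then

$$\bar\delta^{\mathbb R}(\alpha/2,\gamma/2)<\bar\delta^{\mathbb C}(\alpha,\gamma)<\bar\delta^{\mathbb R}(\alpha,\gamma).$$

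In this range complex entries always help, but always by strictly less than halving the sparsity would.

## 2 Proof of Theorem 1

Write $M=2m$. Let $J$ denote multiplication by $i$, viewed as an orthogonal antisymmetric real matrix, and let $\omega(x,y)=Jx\cdot y$. Then $x^*y=x\cdot y+i\omega(x,y)$, and

$$E\,(u\cdot B'x)(\tilde u\cdot B'\tilde x)=\operatorname{Re}\big[(u^*\tilde u)\overline{(x^*\tilde x)}\big]=(u\cdot\tilde u)(x\cdot\tilde x)+\omega(u,\tilde u)\,\omega(x,\tilde x).\tag{5}$$

For $G$ the last term is absent. That term has no fixed sign and can be of order one. Comparison bounds based on the largest covariance discrepancy [12, 13] are therefore too weak.

We use the same Gaussian interpolation as those works, but first show that a small random perturbation makes $\omega$ small on pairs of near-optimizers. A qualitative precedent is Panchenko's theorem that perturbed vector spin glasses have asymptotically symmetric overlap matrices [14]. The case $\rho=1$ of identity (7) below is the second-order Stein formula [15].

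We use two standard facts.

- **(F1)** $\sqrt M-1-w(T)\le E\,s_-(G,T)\le E\,s_+(G,T)\le\sqrt M+w(T)$ [11].
- **(F2)** A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le1$ and $P(|f-Ef|>t)\le2e^{-t^2/2}$ [16].

Fact (F2) applies to $s_\pm(G,T)$ and $s_\pm(B',T)$ as functions of their independent entries.

Call a function *regular* if it is smooth, its gradient has norm at most one, and its derivatives of each positive order are bounded.

**Lemma 1.** Let $d$ be even, let $F$ be regular on $\mathbb R^d$, and suppose that $P=\nabla^2F+\kappa I\succeq0$ for a constant $\kappa\ge0$. Put $v=J\nabla F$ and $K=1+\kappa\sqrt d$. With all functions evaluated at a standard Gaussian vector $g$,

$$E\operatorname{tr}(PJ^{\mathsf T}PJ)\le K^2,\qquad E\,v\cdot Pv\le6K.$$

*Proof.* Put $H=\nabla^2F$, $Q=\operatorname{tr}(HJ^{\mathsf T}HJ)$ and $\zeta=g\cdot v$. The Jacobian of $v$ is $JH$. Hence

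$$\operatorname{div}v=0,\qquad \operatorname{div}(JHv)=\operatorname{tr}(JHJH)=-Q,\qquad v\cdot\nabla\zeta=\|v\|^2+g\cdot JHv.$$

If $\varphi$ is smooth and both $\varphi$ and $\nabla\varphi$ grow at most polynomially, Gaussian integration by parts gives

$$E[v\cdot\nabla\varphi]=E[\zeta\varphi].\tag{6}$$

Let $\rho$ be smooth and bounded, with bounded gradient. Another integration by parts gives

$$E[\rho\,g\cdot JHv]=-E[J\nabla\rho\cdot Hv]-E[\rho Q].$$

Taking $\varphi=\rho\zeta$ in (6), we obtain

$$E[\rho(\zeta^2+Q)]+E[J\nabla\rho\cdot Hv]=E[\rho\|v\|^2]+E[\zeta\,v\cdot\nabla\rho].\tag{7}$$

We have $E\operatorname{tr}H=E[g\cdot\nabla F]\le\sqrt d$ and

$$0\le\operatorname{tr}(PJ^{\mathsf T}PJ)=Q+2\kappa\operatorname{tr}H+\kappa^2d.\tag{8}$$

Thus (7) with $\rho=1$ yields $E\zeta^2+E\operatorname{tr}(PJ^{\mathsf T}PJ)\le K^2$. This proves the first claim and shows that $E|\zeta|\le K$.

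For the second claim, put $\eta=1/(2K)$ and consider the Moreau envelope

$$F_\eta(z)=\min_y\Big\{F(y)+\frac{\|z-y\|^2}{2\eta}\Big\}.$$

Since $\eta\kappa\le1/2$, the minimizer $y$ is unique and depends smoothly on $z$. Moreover,

$$\nabla F_\eta(z)=\nabla F(y),\qquad \nabla^2F_\eta(z)=H(y)(I+\eta H(y))^{-1}.$$

It follows that $\|\nabla F_\eta\|\le1$ and $\|\nabla^2F_\eta\|\le2K$. Also $0\le F-F_\eta\le\eta/2$, because $F$ is 1-Lipschitz.

Take $\rho=F-F_\eta$ and $v_\eta=J\nabla F_\eta$. Since $v\cdot\nabla F=0$, we have $|v\cdot\nabla\rho|\le1$. By (8), $-Q\le2\kappa\operatorname{tr}P$. The right side is nonnegative and has mean at most $2K(K-1)$. Hence (7) gives

$$E[(v-v_\eta)\cdot Hv]\le\frac\eta2\big(1+2K(K-1)\big)+E|\zeta|\le\frac32K.$$

Applying (6) to $\varphi=v_\eta\cdot\nabla F$ gives

$$E[v_\eta\cdot Hv]=E[\zeta\,v_\eta\cdot\nabla F]-E[\nabla F\cdot J(\nabla^2F_\eta)v]\le3K.$$

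Add these two estimates and use $\kappa\|v\|^2\le K$. ∎

**Lemma 2.** Let $d$ be even, and let $f_j$ be finitely many regular functions on $\mathbb R^d$ with $\nabla^2f_j\succeq-\kappa I$, where $\kappa\ge0$. For $a,\beta>0$ and standard Gaussian $g$, let $p_j$ be probabilities proportional to $e^{\beta f_j(ag)}$, and put $z_j=\nabla f_j(ag)$. Then

$$\beta\,E\sum_{j,l}p_jp_l\,\omega(z_j,z_l)^2\le13\Lambda,\qquad\text{where }\Lambda=\frac1a+\kappa\sqrt d.$$

*Proof.* Since $|\omega(z_j,z_l)|\le1$, we may assume that $\beta\ge\Lambda$. Let $\bar z$ and $\Sigma$ be the mean and covariance of the $z_j$ under the weights $p_j$. The function

$$F(g)=\frac1{\beta a}\log\sum_je^{\beta f_j(ag)}$$

is regular. It satisfies $\nabla F=\bar z$ and $\nabla^2F+a\kappa I\succeq\beta a\Sigma\succeq0$. Thus Lemma 1 applies with $K=a\Lambda$ and $v=J\bar z$. Expanding the square gives

$$\sum_{j,l}p_jp_l\,\omega(z_j,z_l)^2=\operatorname{tr}(\Sigma J^{\mathsf T}\Sigma J)+2\,v\cdot\Sigma v.$$

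Both terms are monotone in $\Sigma\succeq0$. Lemma 1 therefore bounds $\beta$ times their expectation by $\Lambda^2/\beta+12\Lambda\le13\Lambda$. ∎

The bound depends neither on $\beta$ nor on the number of functions, so it survives the passage to a maximum.

**Lemma 3.** Let $T$ be finite. For $x\in T$, let $\phi_x$ be regular on $\mathbb R^M$ with $0\preceq\nabla^2\phi_x\preceq\kappa I$. Fix a sign and $a>0$, and put

$$\Psi(Z)=E_{g,h}\max_{x\in T}\{\pm\phi_x(Zx+ag)+a\,h\cdot x\},$$

where $g\in\mathbb R^M$ and $h\in\mathbb R^{2n}$ are independent standard Gaussian vectors. Then

$$|E\Psi(B')-E\Psi(G)|\le7\big(1/a+\kappa\sqrt M\big).$$

*Proof.* Take $B,G,g,h$ independent, and let $Z_t=\sqrt t\,B'+\sqrt{1-t}\,G$. Define

$$F(Z)=\frac1\beta\log\sum_{x\in T}\exp\big(\beta\{\pm\phi_x(Zx+ag)+a\,h\cdot x\}\big).$$

Let $p_x$ be the normalized summands, and put $u_x=\nabla\phi_x(Zx+ag)$. The second derivative in a matrix direction $Y$ is

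$$\nabla^2F[Y,Y]=\pm\sum_xp_x\,Yx\cdot(\nabla^2\phi_x)Yx+\beta\sum_xp_x(u_x\cdot Yx)^2-\beta\Big(\sum_xp_x\,u_x\cdot Yx\Big)^2.$$

Let $\tilde B$ and $\tilde G$ be independent copies of $B$ and $G$. Gaussian integration by parts gives

$$\frac d{dt}EF(Z_t)=\frac12E\Big(\nabla^2F(Z_t)[\tilde B',\tilde B']-\nabla^2F(Z_t)[\tilde G,\tilde G]\Big).$$

For each $x$, both $\tilde B'x$ and $\tilde Gx$ are standard Gaussian, so the first two sums cancel in this difference. By (5),

$$\frac d{dt}EF(Z_t)=-\frac\beta2\,E\sum_{x,y\in T}p_xp_y\,\omega(u_x,u_y)\,\omega(x,y).$$

Apply Lemma 2 in $g$, conditionally on $(Z_t,h)$. Apply it again in $h$, conditionally on $(Z_t,g)$; the functions are then affine. We obtain

$$\beta E\sum p_xp_y\,\omega(u_x,u_y)^2\le13\big(1/a+\kappa\sqrt M\big),\qquad \beta E\sum p_xp_y\,\omega(x,y)^2\le13/a.$$

By Cauchy–Schwarz, the derivative has absolute value at most $7(1/a+\kappa\sqrt M)$. Integrate over $t$ and let $\beta\to\infty$. ∎

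It remains to remove the perturbations. By approximation, we may take $T$ finite. Write $w=w(T)$. For any numbers $b_x$,

$$0\le E_h\max_x(b_x+a\,h\cdot x)-\max_xb_x\le aw.\tag{9}$$

*Proof of (2).* Put $V=\sqrt M+w$, $a=2/\sqrt V$ and $r=a\sqrt M$. The function $y\mapsto\max_u\{u\cdot y+\psi(x,u)\}$ is convex and 1-Lipschitz. Take its Moreau envelope with parameter $r$, and convolve it with a smooth probability density supported in the ball of radius $r/2$. The result $\phi_x$ is regular and convex, satisfies $\nabla^2\phi_x\preceq I/r$, and is uniformly within $r$ of the original function. By (9),

$$|\Psi(Z)\mp\Phi_\pm(Z)|\le r+a\sqrt M+aw\le2aV.$$

Lemma 3 now bounds the left side of (2) by $4aV+14/a=15\sqrt V$.

*Proof of (1).* Put $W=1+w$. If $\sqrt M\le2W$, then (2), with $U$ the unit ball and $\psi=0$, gives the bound $15\sqrt{3W}$. Assume therefore that $\sqrt M>2W$. Set

$$a=\frac1{2\sqrt W},\qquad \phi(y)=\sqrt{(1-a^2)M+\|y\|^2},\qquad q(t)=\sqrt{M+t^2}.$$

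Lemma 3 applies with every $\phi_x=\phi$ and $\kappa=2/\sqrt M$. Taking a difference of squares,

$$\big|\phi(Zx+ag)-q(\|Zx\|)\big|\le\frac{2a|g\cdot Zx|+a^2\big|\|g\|^2-M\big|}{\sqrt M}.$$

For both $Z=B'$ and $Z=G$, the conditional law of $Z^{\mathsf T}g$ given $g$ is that of $\|g\|h$. Also $E\max_T|h\cdot x|\le2w+1$. The expected maximum of the right side over $T$ is thus at most $2a(2w+1)+\sqrt2a^2\le4aW$. With (9) and Lemma 3, this gives

$$|E\,q(s_\pm(B',T))-E\,q(s_\pm(G,T))|\le10aW+7(1/a+2)\le33\sqrt W.$$

Let $\mu_1=E\,s_\pm(B',T)$ and $\mu_2=E\,s_\pm(G,T)$. Since $q$ is 1-Lipschitz, (F2) yields $|q(\mu_1)-q(\mu_2)|\le35\sqrt W$. By (F1), $\mu_2\ge\sqrt M/2$. Therefore

$$|\mu_1-\mu_2|=|q(\mu_1)-q(\mu_2)|\,\frac{q(\mu_1)+q(\mu_2)}{\mu_1+\mu_2}\le35\sqrt W\Big(1+\frac{2\sqrt M}{\mu_1+\mu_2}\Big)\le175\sqrt W.$$

This completes the proof of Theorem 1. ∎

## 3 Proof of Theorem 2

Theorem 1 lets us choose the ensemble in which to argue. We prove (4) in the complex ensemble, where the phase of an extremal vector can be rotated. We prove (3) in the real ensemble, where the pairing of the columns can be randomized.

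Put $A=B/\sqrt M$ and $R=G/\sqrt M$, and write $\delta(Z,T)=\max_{x\in T}|\|Zx\|^2-1|$. Let $T_j$ be the set of unit vectors in $\mathbb R^{2n}$ with at most $j$ nonzero real coordinates. Let $T_j^{\mathbb C}$ be the set of those with at most $j$ nonzero complex coordinates. Then $T_j\subset T_j^{\mathbb C}\subset T_{2j}$ and $\delta_j(A)=\delta(A',T_j^{\mathbb C})$.

We need one further fact.

- **(F3)** The $j$-sparse unit vectors of $\mathbb R^N$ have Gaussian width within absolute constant factors of $\sqrt{j\log(eN/j)}$ [17].

Below, the positive constants $c,C$ depend only on $\varepsilon$ and may change between occurrences.

**Lemma 4.** Under the assumptions of Theorem 2, its three expectations are at least $c\theta$, and $\theta\le C$. For each nonempty compact $T\subset T_{4k}$, there is a number $0\le d(T)\le C\theta$ such that

$$\|\delta(Z,T)-d(T)\|_{L^2}\le Ck^{-1/4}\theta\qquad\text{for both }Z=A'\text{ and }Z=R.\tag{10}$$

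*Proof.* The first $n$ columns of either matrix have i.i.d. $N(0,1/M)$ entries. Let $y$ be a $(k-1)$-sparse unit vector supported in $\{2,\dots,n\}$. Testing the vectors $(e_1\pm y)/\sqrt2$ gives $\delta(Z,T_k)\ge Ze_1\cdot Zy$. Condition on $Ze_1$, maximize over $y$, and apply (F3). This gives $E\,\delta(Z,T_k)\ge c\theta$, which bounds all three expectations from below. Since $\delta^{\mathbb C}(m,n,k)<1$, it follows that $\theta\le C$.

By (F1) and (F3), the numbers $\mu_\pm=E\,s_\pm(R,T)$ satisfy $|\mu_\pm-1|\le C\theta$. By (1) and (F2), for both matrices,

$$\|s_\pm(Z,T)-\mu_\pm\|_{L^4}\le C(kL)^{1/4}/\sqrt m\le Ck^{-1/4}\theta.$$

Since $\delta=\max(s_+^2-1,\,1-s_-^2)$, we may take $d(T)=\max(\mu_+^2-1,\,1-\mu_-^2)$. ∎

The next lemma is deterministic. It shows that a small fraction of the real coordinates can be discarded at a cost that is cubic in that fraction.

**Lemma 5.** For every complex matrix $A$ with $n$ columns, and integers $1\le l\le k/3$ with $k+l\le n$,

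$$\delta_{2k}(A')\ge\big(1-32\pi^2(l/k)^3\big)\,\delta_{k+l}(A).$$

*Proof.* We may assume that the factor on the right is positive. Put $p=k+l$. Choose a set $S$ attaining $\delta_p(A)$, and a unit eigenvector $x$ of $D=A_S^*A_S-I$ with eigenvalue $\pm\delta_p(A)$.

At least $p/2$ coordinates satisfy $|x_j|^2\le2/p$. Consider their arguments modulo $\pi$, chosen arbitrarily for zero coordinates. By averaging, some arc of length $4\pi l/p\le\pi$ contains at least $2l$ of these arguments. Multiply $x$ by a unimodular scalar so that this arc is centered at zero.

Now delete the imaginary parts of $2l$ of these coordinates. The deleted squared norm $\nu$ satisfies

$$\nu\le2l\cdot\frac2p\Big(\frac{2\pi l}p\Big)^2\le16\pi^2(l/k)^3.$$

After normalization we obtain a unit vector $y$ with at most $2p-2l=2k$ nonzero real coordinates and $|x^*y|^2\ge1-\nu$. Since $x$ is an eigenvector and $\|D\|=\delta_p(A)$, we have $|y^*Dy|\ge(1-2\nu)\delta_p(A)$. ∎

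By Lemma 4, the three expectations are of order $\theta$. Hence (3) and (4) hold for bounded $k$ once $C$ is large enough, and we may assume that $k$ is large in terms of $\varepsilon$. By (10), each of the events

$$\delta_k(A)\le1-\varepsilon/2,\qquad\delta_k(R)\le1-\varepsilon/2,\qquad\delta_{2k}(A)\le C\theta\tag{11}$$

then has probability at least $0.99$. For the second event we use $\delta_k(R)\le\delta(R,T_k^{\mathbb C})$.

*Adding columns.* Let $Z$ be $A$ or $R$, with columns $z_j$. For each $k$-set $S$, choose a unit eigenvector $x_S$ of $Z_S^*Z_S-I$ whose eigenvalue has largest modulus. Choose also a unit vector $u_S$ with $Z_Sx_S=\|Z_Sx_S\|u_S$. Make these choices measurable functions of $Z_S$ alone.

From now on, $S$ is the lexicographically first set attaining $\delta_k(Z)$, and $u=u_S$. For any set $D$ disjoint from $S$, applying the matrix below to $x_S$ gives

$$\|Z_{S\cup D}^*Z_{S\cup D}-I\|^2\ge\delta_k(Z)^2+(1-\delta_k(Z))_+\sum_{j\in D}|z_j^*u|^2.\tag{12}$$

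Fix a set $\mathcal I$ of one or two indices. If $\mathcal I\cap S=\emptyset$, then $u$ equals the vector selected by the same rule after the columns in $\mathcal I$ are deleted. The latter vector is independent of those columns. Thus, for every Borel set $\mathcal B$,

$$P\big(\mathcal I\cap S=\emptyset,\ |z_j^*u|^2\in\mathcal B\text{ for all }j\in\mathcal I\big)\le P(|Z_{11}|^2\in\mathcal B)^{|\mathcal I|}.\tag{13}$$

*Proof of (4).* Take $Z=A$ and $\tau=\log(n/(2k))$. Since $k\le n/4$, we have $\tau\ge L/4$. Let $X$ count the indices $j\notin S$ with $m|z_j^*u|^2\ge\tau$. The variable $m|A_{11}|^2$ is exponential with mean one, so (13) gives

$$EX\ge n-k-n(1-e^{-\tau})=k,\qquad EX^2\le ne^{-\tau}+n^2e^{-2\tau}\le6k^2.$$

By the Paley–Zygmund inequality, $P(X\ge k/2)\ge1/24$. With probability at least $1/50$, this event holds together with the first and third events in (11). On their intersection, (12) gives, for $1\le l\le k/3$,

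$$\delta_{k+l}(A)-\delta_k(A)\ge\frac{\varepsilon l\tau/(2m)}{2\delta_{2k}(A)}\ge c\,\frac lk\,\theta.$$

The left side is always nonnegative. Taking expectations and using Lemmas 4 and 5,

$$E\,\delta_{2k}(A')\ge\delta^{\mathbb C}(m,n,k)+\big(c\,(l/k)-C(l/k)^3\big)\theta.$$

Choose $l=\lceil c'k\rceil$ with $c'>0$ small enough that the last term is at least $c\theta$. By (10), the left side differs from $\delta^{\mathbb R}(2m,2n,2k)$ by at most $Ck^{-1/4}\theta$. This proves (4).

*Proof of (3).* Take $Z=R$. By (13), the expected number of $j\notin S$ with $M(z_j\cdot u)^2<0.01$ is at most $0.08\cdot2n$. By Markov's inequality, this number is at most $0.32n$ with probability at least $1/2$. Consequently, with probability at least $0.49$, we have both

$$\sum_{j\notin S}(z_j\cdot u)^2\ge\frac{0.01\,n}M\qquad\text{and}\qquad\delta_k(R)\le1-\varepsilon/2.$$

Pair the $2n$ columns by a uniformly random perfect matching, independent of $R$. The columns are exchangeable, so the isometry constant over unions of $k$ pairs has the law of $\delta(R,T_k^{\mathbb C})$.

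Let $D$ consist of the indices outside $S$ whose partners lie in $S$. Then $S\cup D$ is a union of at most $k$ pairs. Given $R$, each $j\notin S$ belongs to $D$ with probability $k/(2n-1)$. Hence (12) yields

$$E\,\delta(R,T_k^{\mathbb C})^2\ge E\,\delta(R,T_k)^2+c\,k/m.$$

Both $L^2$ norms are at most $C\theta$, and $k/m=\theta^2/L$. The norms therefore differ by at least $c\theta/L$. By (10), they are within $Ck^{-1/4}\theta$ of $\delta^{\mathbb C}(m,n,k)$ and $\delta^{\mathbb R}(2m,2n,k)$, respectively. This proves (3) and completes the proof of Theorem 2. ∎

*Proof of Corollary 1.* In the proportional limit, $L$ and $\theta$ tend to positive constants. The right inequality follows from (4), applied along a sequence attaining $\bar\delta^{\mathbb C}(\alpha,\gamma)$.

For the left inequality, take a sequence attaining $\bar\delta^{\mathbb R}(\alpha/2,\gamma/2)$. Round the number of columns up, and the number of rows down, to even integers. Neither change decreases $\delta^{\mathbb R}$. For the rows this follows from convexity, because a normalized Gram matrix is the average of the normalized Gram matrices with one row deleted. Now apply (3). ∎

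## 4 Examples and Discussion

The difference in (1) need not vanish as $m$ grows. For $T=\{e_1,ie_1\}$, the value $s_+(B',T)$ is a single $\chi_{2m}$ variable, while $s_+(G,T)$ is the larger of two independent ones. The gap between their means tends to $1/\sqrt{2\pi}$. We do not know whether the right side of (1) can be replaced by an absolute constant.

Theorem 1 also applies where width bounds have the wrong leading constant. Let $T$ consist of the $n$ coordinate vectors of $\mathbb C^n$, with $1\ll\log n\ll m$. In both ensembles $E\,s_+-\sqrt{2m}$ is asymptotic to $\sqrt{\log n}$, whereas $w(T)$ is asymptotic to $\sqrt{2\log n}$. An inequality of the form (F1) for each ensemble would therefore not give their agreement.

By (10), the repeated entries of $A'$ have no leading-order effect on its isometry constant of order $2k$. The advantage of $A$ comes from the smaller set of supports, since real and imaginary coordinates occur in pairs. At the level of isometry constants, this supports the counting explanation offered in [3]. It makes no claim about the orthogonal matching pursuit experiment reported there.

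Theorem 2 compares matrices of the same shape whose dimensions differ by a factor of two. We have not proved that the isometry constants converge in the proportional limit, which is why Corollary 1 uses upper limits.

## 5 Conclusion

A complex Gaussian matrix and an independent-entry real Gaussian matrix of twice the size have the same expected restricted singular values on every set $T$, up to $O(\sqrt{1+w(T)})$. In the proportional range of Corollary 1, this establishes the advantage of complex entries proposed in [3]. It also limits every improvement of the bound in [3]: the best complex bound remains strictly above the best real bound at half the sparsity.
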